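# Analog versus Analog Neural Networks: From Boolean Inputs to Real Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove a transfer theorem for neural networks with arbitrary real weights. A small network which decides a subset of $\mathbb R^k$ from a redundant binary encoding of its points can be turned, without adding a gate, into a network which reads the points themselves. For all usual activation functions it follows that one can replace another in constant-size Boolean computation only if it defines the other over the real field. For instance, the sigmoid and the arctangent are incomparable.

The transfer has polynomial overhead. We use it to give $n$-bit Boolean functions which are computed by sigmoid networks with two gates, but need $\Omega(\log n)$ gates with thresholds, splines, rational functions, roots or any other semialgebraic activations. This bound is tight. For piecewise rational activations and bounded depth it rises to $n^{\Omega(1)}$.

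## 1 Introduction.

Neural networks are built from many different activation functions, and one would like to know how much the choice matters. We study this question for feedforward networks computing Boolean functions. Gates are counted, inputs are not, and weights are unrestricted. The model is as follows.

**Definition 1.1** *Let $\Gamma$ be a finite set of functions from $\mathbb R$ to $\mathbb R$.*

**(a)** *A $\Gamma$-net $C$ of size $s$ with $k$ inputs has gates $1,\dots,s$, activation functions $\gamma_1,\dots,\gamma_{s-1}\in\Gamma$, and real input weights $a_{ij}$, inner weights $w_{ij}$ and biases $\theta_i$. On input $x\in\mathbb R^k$, gate $i$ receives the value*
$$I_i=\sum_{j\le k}a_{ij}x_j+\sum_{j<i}w_{ij}\gamma_j(I_j)+\theta_i. \tag{1}$$

**(b)** *$C$ accepts $x$ if $I_s\ge0$. It computes the Boolean function whose ones are the accepted points of $\{0,1\}^k$.*

**(c)** *The depth of $C$ is the largest number of gates on a path with nonzero inner weights.*

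Since the cube is finite, any desired separation between accepted and rejected inputs can be obtained by scaling the last gate. We write $\mathcal H$ for the binary threshold function, the indicator of $[0,\infty)$.

**Definition 1.2** **(a)** *$\Gamma$ simulates $\Gamma'$ if for every $s'$ there is an $s$ such that every Boolean function with a $\Gamma'$-net of size at most $s'$ has a $\Gamma$-net of size at most $s$. Two sets are equivalent if each simulates the other.*

**(b)** *A set or function is definable from $\Gamma$ if it is described by a first-order formula over $\mathbb R$ using $+,\cdot,<$, real constants and the functions in $\Gamma$. It is semialgebraic if it is definable from the empty set.*

**(c)** *$\Gamma$ is tame (o-minimal) if every subset of $\mathbb R$ definable from $\Gamma$ is a finite union of points and intervals.*

Thresholds, ReLU, splines, rational functions and roots are semialgebraic. By the *standard transcendental activations* we mean the sigmoid $\sigma(x)=1/(1+e^{-x})$, $\tanh$, $\arctan$, softplus $\ln(1+e^x)$, SiLU $x\sigma(x)$, ELU ($e^x-1$ for $x<0$, otherwise $x$) and GELU $x\Phi(x)$, where $\Phi$ is the normal distribution function. Every finite set of such functions, semialgebraic functions and powers $|x|^\lambda$ ($\lambda>0$) is tame (Wilkie 1999). Tameness was brought to neural networks in (Macintyre and Sontag 1993).

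In (Sontag 1990) it was asked whether $\mathcal H$ simulates $\sigma$. A separation for depth two appears in (Maass *et al.* 1991). The question was settled in (DasGupta and Schnitger 1996): "unary squaring" has a $\sigma$-net with two gates and needs $\Omega(\log n)$ threshold gates. For nets of growing size, polynomial savings are known for selection (Koiran 1996) and for inner product modulo two (Li *et al.* 2026).

In all these results the weaker net has threshold or piecewise linear gates. Moreover, the net for unary squaring uses the sigmoid only to imitate $x^2$, and any smooth nonlinear function would serve as well. In (DasGupta and Schnitger 1993) the sigmoid, rational functions and roots are shown to have the same approximation power up to polynomial changes of size. One might therefore suspect that, on Boolean inputs, the whole advantage of an analog gate lies in its ability to multiply. This leads to our main question:

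- Which properties of an activation function affect the Boolean functions that small nets can compute?

The difficulty is that a net with Boolean inputs need not handle the numbers which these inputs encode. It may give unrelated weights to bits of equal significance, and it may inspect single digits. We show that this freedom does not help.

**Theorem 1.1** *Let $\Gamma$ be tame.*

**(a)** *For all $\Gamma'$, $s'$ and $s$ the following are equivalent.*

*(i) Every Boolean function with a $\Gamma'$-net of size at most $s'$ has a $\Gamma$-net of size at most $s$.*

*(ii) For every $k$, every $\Gamma'$-net of size at most $s'$ with $k$ inputs and every finite $F\subset\mathbb Q^k$, some $\Gamma$-net of size at most $s$ accepts the same points of $F$.*

**(b)** *Let $\gamma$ have finitely many discontinuities. If $\gamma$ is not definable from $\Gamma$, then $\gamma$-nets with two gates compute a family of Boolean functions which has no $\Gamma$-nets of bounded size.*

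Thus a tame set of activations can simulate only functions which it defines exactly. Call $\gamma$ *piecewise analytic* if it is real analytic outside a finite set. (Throughout, "piecewise" refers to finitely many pieces.)

**Corollary 1.1** **(a)** *Let $\gamma$ be piecewise analytic. If $\gamma$ is piecewise linear, then $\{\mathcal H,\gamma\}$ is equivalent to $\{\mathcal H\}$. If $\gamma$ is any other semialgebraic function, then $\{\mathcal H,\gamma\}$ is equivalent to $\{\mathcal H,x^2\}$. In all remaining cases $\{\mathcal H,\gamma\}$ is strictly stronger than $\{\mathcal H,x^2\}$.*

**(b)** *Neither of $\sigma$ and $\arctan$ simulates the other. GELU is not simulated by the other six standard transcendental activations together. Both statements persist if semialgebraic functions are added to the simulating set.*

**(c)** *There are continuum many tame activation functions none of which simulates another.*

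The gap between the first two levels in (a) is the theorem of DasGupta and Schnitger. For the gap above the second level we obtain a tight bound.

**Theorem 1.2** *Let $\gamma$ be a standard transcendental activation. There are explicit $n$-bit Boolean functions $GR_n$, computed by $\gamma$-nets with two gates, such that for every finite set $\Gamma$ of semialgebraic functions:*

**(a)** *Every $\Gamma$-net for $GR_n$ has size $\Omega(\log n)$.*

**(b)** *If the functions in $\Gamma$ are piecewise rational, then every $\Gamma$-net of depth $d$ for $GR_n$ has size $\Omega(n^{c/d^2})$, where $c>0$ depends only on $\gamma$ and $\Gamma$.*

*For $\gamma=\sigma$, size $O(\log n)$ suffices with a fixed set of four semialgebraic activations.*

To our knowledge, no superconstant bound of this kind was known even for $\Gamma=\{\mathcal H,x^2\}$. For real inputs, the cost of approximating transcendental functions by algebraic means is a classical subject (Borwein and Borwein 1987); see (Tang and Townsend 2026) for rational networks.

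Both theorems rest on a transfer theorem (Theorem 3.1). For polynomials, one passes from bits to numbers by averaging over all encodings of a number (Minsky and Papert 1969; Sherstov 2013). We cannot do this, since an average of small nets need not be a small net. Instead we fill all but one block of the input with random encodings of zero. We show that the acceptance probability is then almost invariant under the changes of encoding within the remaining block, and even under fractions of such changes. These fractional changes carry the given input weights to weights which are proportional to the values of the bits.

The first step is an almost-periodicity statement in the spirit of (Croot and Sisask 2010). That bounded VC-dimension yields almost-periods in the supremum norm was shown in (Sisask 2021) under a small-sumset hypothesis. We need a version for sums of arbitrary independent vectors, and derive it from the finite class lemma of (Massart 2000). Random sums and tame sets are also studied in (Fox *et al.* 2023).

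Section 2 defines $GR_n$ and gives the upper bounds. The transfer theorem is proved in section 3 and the lower bounds of Theorem 1.2 in section 4. Section 5 contains the proofs of Theorem 1.1 and its corollary.

## 2 Computing $GR_n$ by $\gamma$-nets and by Semialgebraic Nets

We encode a point of $\mathbb R^k$ as a sum of $t$ vectors written in signed binary notation. Let $e_1,\dots,e_k$ be the unit vectors.

**Definition 2.1** *Let $k,b,t\ge1$. An input $x$ consists of $t$ blocks. For each $1\le r\le k$ and $0\le j\le b$, every block has three bits $p_{r,j}$, $p'_{r,j}$, $\bar p_{r,j}$ with the values $2^{-j}e_r$, $2^{-j}e_r$, $-2^{-j}e_r$. Let $\mathrm{val}(x)$ be the sum of the values of all bits which are set to one. For $A\subseteq\mathbb R^k$ define a function of $3k(b+1)t$ bits by*
$$f_{A,b,t}(x)=1\iff \mathrm{val}(x)\in A.$$

A function on an interval is *Pfaffian* if it is a polynomial in $u,h_1(u),\dots,h_r(u)$, where the $h_i$ are analytic and each $h_i'$ is a polynomial in $u,h_1,\dots,h_i$.

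We say that $\gamma$ has the *T-property* if there are reals $c_1,\dots,c_5$ such that $g(u)=c_1\gamma(c_2u+c_3)+c_4u+c_5$ satisfies the following conditions.

**(a)** $g$ maps $[0,1]$ into $[\frac14,\frac34]$, and its restriction to $[-1,1]$ extends holomorphically to a neighborhood of the disc $|z|\le5$.

**(b)** There is an integer $m\ge1$ with $m^{j+1}g^{(j)}(0)\in\mathbb Z$ for all $j\ge0$.

**(c)** On $(-1,1)$, the function $g$ is Pfaffian and not algebraic.

Every standard transcendental activation has this property. Indeed, changes of the permitted form turn them, near $0$, into one of
$$\tanh u,\quad \arctan u,\quad \ln\cosh u,\quad u\tanh u,\quad e^u,\quad u\int_0^ue^{-\tau^2/2}\,d\tau.$$
Each of these functions $h$ is Pfaffian, is not algebraic, and has integer derivatives at $0$. So we may take $g(u)=\frac12+\frac1mh(u/m)$ for a large even $m$. For the sigmoid we fix the choice $g(u)=\sigma(u/2)=\frac12+\frac12\tanh(u/4)$, with $m=4$.

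Given $g$, let $A_g=\{(u,v):v\le g(u)\}$. For $n\ge12$ let $b$ be the largest integer with $6(b+1)b^8\le n$, and set
$$GR_n=f_{A_g,\,b,\,b^8},$$
padded with dummy variables to $n$ bits. Thus $GR_n$ tests whether the encoded point lies on or below the graph of $g$, and $b=\Theta(n^{1/9})$.

**Theorem 2.1** *If $\gamma$ has the T-property, then $GR_n$ has a $\gamma$-net with two gates. For $\gamma=\sigma$ it also has a net of size $O(\log n)$ with the activations $\mathcal H$, $x^2$, $\sqrt{|x|}$ and $1/x$ (where $1/0=0$).*

**Proof.** The coordinates $u,v$ of $\mathrm{val}(x)$ are linear in $x$. Let the first gate compute $\gamma(c_2u+c_3)$ and let the second receive $g(u)-v$. This proves the first claim.

Now let $g(u)=\sigma(u/2)$ and let $n$ be large. Threshold gates handle the cases $v\le0$ and $v\ge1$. Otherwise we must decide whether $u/2-\ln r\ge0$, where $r=\frac1{1-v}-1\in[2^{-b},2^b]$. We use two known facts.

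- If $\beta$ and $\alpha>0$ are rationals with numerators and denominators at most $H\ge3$ in absolute value, then $\beta-\ln\alpha$ is zero or at least $\exp(-(\ln H)^{O(1)})$ in absolute value (Nesterenko and Waldschmidt 1996).
- Let $M(\alpha,\beta)$ be the limit of the iteration $(\alpha,\beta)\mapsto(\frac{\alpha+\beta}2,\sqrt{\alpha\beta})$. For $y\ge8$ we have $\ln y=\pi/(2M(1,4/y))+O(y^{-2}\ln y)$, and $O(\log\log y+\log q)$ steps give $M(1,4/y)$ with relative error $2^{-q}$ (Brent 1976; Borwein and Borwein 1987).

By the first fact there is an integer $p$ with $n\le p\le n^{O(1)}$ such that $u/2-\ln r$ is always zero or at least $2^{-p}$ in absolute value. Apply the second fact with $y=2^{3p}r$ and $q=3p$, and subtract $3p\ln2$. After $O(\log n)$ steps we obtain a number $\lambda$ with $|\lambda-\ln r|<2^{-p-1}$. Each step takes $O(1)$ gates, because $4\alpha\beta=(\alpha+\beta)^2-(\alpha-\beta)^2$. Finally, $u/2-\ln r\ge0$ holds exactly if $u/2-\lambda+2^{-p-1}\ge0$. ♠

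## 3 The Transfer Theorem

Let $C$ be a net of size $s$ with arbitrary activation functions. Let $X_C$ be the set of $z\in\mathbb R^s$ for which $C$ accepts when the first sum in (1) is replaced by $z_i$ for every $i$. Write $\chi$ for the indicator of $X_C$. Two parameters of $C$ will matter.

- $K$ is the largest number of times that $\chi$ changes its value along a line in $\mathbb R^s$. We assume that $K$ is finite.
- $\Pi(t)$ is the maximum, over $y_1,\dots,y_t\in\mathbb R^s$, of the number of distinct vectors $(\chi(z+y_1),\dots,\chi(z+y_t))$ with $z\in\mathbb R^s$.

Let $G_b=\{0,2^{-b},2\cdot2^{-b},\dots,1-2^{-b}\}$.

**Theorem 3.1** *Let $A\subseteq\mathbb R^k$ and assume that $C$ computes $f_{A,b,t}$. Then there are a linear map $L:\mathbb R^k\to\mathbb R^s$ and a random vector $Z\in\mathbb R^s$ such that for every $u\in G_b^k$*
$$\Pr\bigl[\chi(Z+Lu)\ne 1_A(u)\bigr]\ \le\ \delta:=11\,(kb)^{3/2}K^{1/2}\left(\frac{\ln\Pi(t)}t\right)^{1/4}.$$

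For each outcome of $Z$, the set $\{u:Z+Lu\in X_C\}$ is accepted by a net with $k$ real inputs which has *the same gates and the same inner weights as $C$*. Only the input weights and biases have changed. Note also that the grid has exponentially many points, while $\delta$ is polynomial in $kb$.

For a finitely supported random vector $Z$ and for $w\in\mathbb R^s$ put
$$\|w\|_Z=\sup_{y\in\mathbb R^s}\bigl|\mathbb E\chi(Z+y+w)-\mathbb E\chi(Z+y)\bigr|.$$
Clearly $\|-w\|_Z=\|w\|_Z$ and $\|w+w'\|_Z\le\|w\|_Z+\|w'\|_Z$. We think of $w$ as an almost-period if $\|w\|_Z$ is small. The first proposition finds almost-periods, and the second shows that they can be subdivided.

**Proposition 3.1** *For $1\le l\le t$ let $w_{l,0}=0$ and $w_{l,1},\dots,w_{l,q}\in\mathbb R^s$. Let $\xi_1,\dots,\xi_t$ be independent and uniform in $\{0,\dots,q\}$, and let $Z_l=\sum_{i\ne l}w_{i,\xi_i}$. Then there is an $l$ such that for all $j$*
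$$\|w_{l,j}\|_{Z_l}\le\eta:=(q+1)\sqrt{2\ln\Pi(t)/t}.$$

**Proof.** Suppose not. Then for every $l$ there are $j_l\ge1$, $y_l\in\mathbb R^s$ and a sign $\varepsilon_l$ with
$$\varepsilon_l\bigl(\mathbb E\chi(Z_l+y_l+w_{l,j_l})-\mathbb E\chi(Z_l+y_l)\bigr)>\eta.$$
These choices do not depend on the outcomes of the $\xi_i$. Put $S=\sum_iw_{i,\xi_i}$ and $\rho_l=\varepsilon_l(1_{\xi_l=j_l}-1_{\xi_l=0})$. Since $\xi_l$ is independent of $Z_l$, we get $\mathbb E[\rho_l\chi(S+y_l)]>\eta/(q+1)$. Hence
$$\mathbb E\sum_{l=1}^t\rho_l\,\chi(S+y_l)>\sqrt{2t\ln\Pi(t)}. \tag{2}$$

The vector $(\chi(S+y_l))_{l\le t}$ always lies in a fixed set $V\subseteq\{0,1\}^t$ with $|V|\le\Pi(t)$. The $\rho_l$ are independent, symmetric and bounded by one, so $\mathbb Ee^{\lambda\langle\rho,v\rangle}\le e^{\lambda^2t/2}$ for $v\in V$ and $\lambda>0$. By Jensen's inequality, the left side of (2) is at most
$$\mathbb E\max_{v\in V}\langle\rho,v\rangle\le\frac1\lambda\ln\sum_{v\in V}\mathbb Ee^{\lambda\langle\rho,v\rangle}\le\frac{\ln\Pi(t)}\lambda+\frac{\lambda t}2.$$
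The infimum over $\lambda$ is $\sqrt{2t\ln\Pi(t)}$, which contradicts (2). ♠

**Proposition 3.2** *If $0\le c\le1$, then $\|cw\|_Z\le2\sqrt{K\|w\|_Z}$.*

**Proof.** We may assume $K\ge1$. Let $\epsilon>\|w\|_Z$, fix $y$, and put $\varphi(\tau)=\mathbb E\chi(Z+y+\tau w)$. Then $|\varphi(\tau+1)-\varphi(\tau)|\le\epsilon$ for all real $\tau$. Thus for every integer $j\ge0$
$$|\varphi(c)-\varphi(0)|\le|\varphi(j+c)-\varphi(j)|+2j\epsilon.$$
The function $\varphi$ is an average of functions of total variation at most $K$, and the intervals $[j,j+c]$ have disjoint interiors. So $\sum_j|\varphi(j+c)-\varphi(j)|\le K$. Averaging over $0\le j<J$ gives
$$|\varphi(c)-\varphi(0)|\le K/J+(J-1)\epsilon.$$
For $J=\lceil\sqrt{K/\epsilon}\,\rceil$ this is at most $2\sqrt{K\epsilon}$. Now let $\epsilon$ decrease to $\|w\|_Z$. ♠

**Proof of Theorem 3.1.** For an input bit $p$ let $a(p)\in\mathbb R^s$ be its vector of input weights. An input is accepted exactly if the sum of $a(p)$ over its one-bits lies in $X_C$.

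Within a block, each of the following sets of bits has total value zero, for $1\le r\le k$:
$$\{p_{r,j},\bar p_{r,j}\}\ \ (0\le j\le b),\qquad \{p'_{r,j},\bar p_{r,j}\}\ \text{ and }\ \{\bar p_{r,j-1},p_{r,j},p'_{r,j}\}\ \ (1\le j\le b).$$
Call them *null sets*. There are $q=k(3b+1)$ of them, and $q+1\le5kb$. Let $w_{l,1},\dots,w_{l,q}$ be the sums of $a(p)$ over the null sets of block $l$.

Choose $l$ by Proposition 3.1 and put $Z=Z_l$. Then $Z$ is the contribution of the other blocks when, in each of them, a random null set or the empty set is switched on. From now on, names of bits refer to block $l$. Define
$$Lu=\sum_{r=1}^ku_r\,a(p_{r,0})\qquad\text{and}\qquad h_{r,j}=2a(p_{r,j})-a(p_{r,j-1})\quad(1\le j\le b).$$
The vectors $h_{r,j}$ measure how far the input weights are from being proportional to the values of the bits. Dropping the index $r$, we have
$$\begin{aligned}h_j={}&\bigl[a(\bar p_{j-1})+a(p_j)+a(p'_j)\bigr]-\bigl[a(p_{j-1})+a(\bar p_{j-1})\bigr]\\&+\bigl[a(p_j)+a(\bar p_j)\bigr]-\bigl[a(p'_j)+a(\bar p_j)\bigr].\end{aligned}$$
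Each bracket belongs to a null set, so $\|h_{r,j}\|_Z\le4\eta$.

Let $u\in G_b^k$ have the binary expansions $u_r=\sum_{j=1}^bu_{r,j}2^{-j}$. Set $p_{r,j}=u_{r,j}$ for $j\ge1$, and set the other bits of block $l$ to zero. This block then contributes $y(u)=\sum_{r}\sum_{j\ge1}u_{r,j}\,a(p_{r,j})$. For every choice of null or empty sets in the other blocks, the whole input has value $u$. Therefore
$$\chi(Z+y(u))=1_A(u)\quad\text{with probability one.} \tag{3}$$

By induction on $j$ we have $a(p_{r,j})=2^{-j}a(p_{r,0})+\sum_{i=1}^j2^{i-j-1}h_{r,i}$. Consequently
$$y(u)-Lu=\sum_{r=1}^k\sum_{i=1}^bc_{r,i}h_{r,i},\qquad\text{where}\quad c_{r,i}=\sum_{j=i}^bu_{r,j}2^{i-j-1}\in[0,1].$$
Proposition 3.2 and subadditivity give
$$\|y(u)-Lu\|_Z\le4kb\sqrt{K\eta}\le\delta,$$
since $4\cdot5^{1/2}\cdot2^{1/4}<11$. With (3) we obtain $|\mathbb E\chi(Z+Lu)-1_A(u)|\le\delta$, which is the claim. ♠

## 4 A Lower Bound for Semialgebraic Nets

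The following result, together with Theorem 2.1, proves Theorem 1.2. In this section all constants may depend on $g$ and $\Gamma$.

**Theorem 4.1** *Let $\gamma$ have the T-property and let $\Gamma$ be a finite set of semialgebraic functions. If a $\Gamma$-net of size $s$ and depth $d$ computes $GR_n$, then $s=\Omega(\log n)$. If the functions in $\Gamma$ are piecewise rational, then $2s\ge n^{\Omega(1/d^2)}$.*

The transfer theorem will produce a net with two real inputs whose decision boundary follows the graph of $g$ to within $2^{-b}$. We first bound the degree of such a boundary, and then show that a curve of low degree cannot follow $g$ so closely.

**Proposition 4.1** *Let $C$ be a $\Gamma$-net of size $s$ and depth $d$. There is a $\Delta$ with $s\le\Delta\le2^{O(s)}$ such that:*

**(a)** *For every affine map $\ell:\mathbb R^2\to\mathbb R^s$, some nonzero polynomial of degree at most $\Delta$ vanishes on the boundary of $\ell^{-1}(X_C)$.*

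**(b)** *$K\le2\Delta$ and $\ln\Pi(t)=O(s^3+s\log t)$.*

*If the functions in $\Gamma$ are piecewise rational, one can also take $s\le\Delta\le(2s)^{O(d^2)}$.*

**Proof.** We use two standard bounds for real polynomials of degree at most $e\ge2$.

- A set $\{z\in\mathbb R^\nu:\exists w\in\mathbb R^\mu\ Q(z,w)=0\}$ is determined by the signs of $e^{O(\nu\mu)}$ polynomials of degree $e^{O(\mu)}$ (Renegar 1992).
- Any $N$ polynomials in $\nu$ variables have at most $(2Ne)^{O(\nu)}$ sign patterns (Warren 1968).

Observe that if a set is determined by the signs of some polynomials, then the product of the nonzero ones vanishes on its boundary.

Every semialgebraic set is a projection of the zero set of one polynomial: write $Q>0$ as $Qw^2=1$, add squares for a conjunction, and multiply for a disjunction. Apply this to the graphs of the activations and to the condition $I_s\ge0$, with a new variable for the output of each gate, and add the squares. We get
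$$X_C=\{z:\exists w\in\mathbb R^{O(s)}\ Q(z,w)=0\},\qquad \deg Q=O(1).$$
Substituting $z=\ell(u,v)$, the first bound with $\nu=2$ gives (a) with $\Delta=2^{O(s)}$. With $\nu=s$ it describes $X_C$ by $2^{O(s^2)}$ polynomials of degree $2^{O(s)}$. The second bound, applied to $t$ translates of these, gives $\ln\Pi(t)=O(s^3+s\log t)$.

To bound $K$, apply (a) to $\ell(u,v)=z+uw$. The boundary consists of vertical lines, and there are at most $\Delta$ of them. Hence $K\le2\Delta$.

Now let the activations be piecewise rational. Arrange the gates in $d$ layers and refine a partition of the $(u,v)$-plane layer by layer. We maintain that, before layer $i$ is processed, the values $I_j$ in that layer are on each region quotients $P/Q$ of polynomials of degree at most $D_i$, with $Q\ne0$ on the region. Initially $D_1=1$.

Split each region by the signs of the polynomials $(P-\beta Q)Q$, where $\beta$ runs through $0$ and the breakpoints of the activations. On each new region, every gate of layer $i$ applies a single rational function. So we can take $D_{i+1}=O(sD_i)$, and all $D_i$ are at most $(2s)^{O(d)}$. Each region is split by $O(s)$ polynomials into $(2s)^{O(d)}$ parts. Altogether $(2s)^{O(d^2)}$ polynomials of degree $(2s)^{O(d)}$ occur, and their signs determine acceptance. This gives (a), and the bound on $K$ follows as before. ♠

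The next statement is a transcendence estimate of a familiar type; see (Coman and Poletsky 2003) for the exponential curve. We include a proof of the form we need.

**Proposition 4.2** *Let $P\ne0$ be a real polynomial of degree at most $D$, where $D\ge2$. Assume that for at least half of all $u\in G_b$ there is a $v\in[0,1]$ with $P(u,v)=0$ and $|v-g(u)|\le2^{-b}$. Then $b\le D^{O(1)}$.*

**Proof.** Scale $P$ so that its largest coefficient has absolute value one, and put $\varphi(z)=P(z,g(z))$. On $|z|\le5$ we have $|\varphi|\le B=2^{O(D)}$.

*A lower bound for $\varphi$.* As $g$ is not algebraic, $\varphi$ is not identically zero. For a fixed Pfaffian $g$, a nonzero function of this form has vanishing order $D^{O(1)}$ (Gabrielov 1995). Thus there is an $N=D^{O(1)}$ for which the linear map
$$P\mapsto\bigl(\varphi(0),\varphi'(0),\dots,\varphi^{(N-1)}(0)\bigr)$$
is injective on polynomials of degree at most $D$.

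By condition (b) of the T-property and the Leibniz rule, the matrix of this map becomes integral when multiplied by $m^{N+D}$. By Cauchy's estimates its entries are at most $N!\,2^{O(D)}$ in absolute value. Cramer's rule, applied to a nonsingular square submatrix containing all columns, shows that $|\varphi^{(j)}(0)|\ge2^{-D^{O(1)}}$ for some $j<N$. Using Cauchy's estimates again,
$$\max_{|z|\le1}|\varphi(z)|\ge2^{-E}\quad\text{with }E=D^{O(1)}. \tag{4}$$

*An upper bound for $\varphi$.* Let $J=\lceil E+\log_2B\rceil+2=D^{O(1)}$. If $2^{b-1}<J$ we are done. Otherwise, list the points $u$ of the assumption in increasing order and take every $\lfloor2^{b-1}/J\rfloor$-th one. This gives $J$ nodes $u_1,\dots,u_J$ with mutual distances at least $1/(4J)$. Since $|\partial P/\partial v|\le(D+1)^3$ on the unit square, we have $|\varphi(u_i)|\le\epsilon:=(D+1)^32^{-b}$.

Let $\Lambda$ be the polynomial of degree less than $J$ which interpolates $\varphi$ at the nodes, and let $|z|\le1$. Lagrange's formula gives $|\Lambda(z)|\le\epsilon(8J)^J$. Hermite's remainder formula gives
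$$|\varphi(z)-\Lambda(z)|=\left|\frac1{2\pi i}\oint_{|\zeta|=5}\frac{\varphi(\zeta)}{\zeta-z}\prod_{j=1}^J\frac{z-u_j}{\zeta-u_j}\,d\zeta\right|\le\frac54\,2^{-J}B\le2^{-E-1}.$$
With (4) we obtain $2^{-E-1}\le(D+1)^32^{-b}(8J)^J$, and hence $b\le D^{O(1)}$. ♠

**Proof of Theorem 4.1.** Set the dummy variables to zero and take $\Delta$ from Proposition 4.1. Since $b=\Theta(n^{1/9})$, both claims follow once we show $\Delta\ge b^{\Omega(1)}$. So we may assume $s\le\Delta\le b^{1/3}$.

Apply Theorem 3.1 with $k=2$ and $t=b^8$. We have $K=O(b^{1/3})$ and $\ln\Pi(t)=O(b)$, and thus
$$\delta=O\bigl(b^{3/2}\,b^{1/6}\,b^{-7/4}\bigr)=O(b^{-1/12}).$$
For large $n$ this is at most $\frac14$.

For $u\in G_b$ let $v_u$ be the largest element of $G_b$ with $v_u\le g(u)$. Then $(u,v_u)\in A_g$ and $(u,v_u+2^{-b})\notin A_g$, and both points lie in $G_b^2$. The random set $Y=\{(u,v):Z+L(u,v)\in X_C\}$ classifies both correctly with probability at least $\frac12$. Fix an outcome of $Z$ for which this happens for at least half of all $u$.

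For each such $u$, the segment between the two points meets the boundary of $Y$. Hence the polynomial from Proposition 4.1(a) satisfies the assumption of Proposition 4.2. We conclude that $b\le\max(2,\Delta)^{O(1)}$. ♠

## 5 Comparing Activation Functions

We use the following facts about a tame set $\Gamma$.

**(F1)** In a definable family of subsets of $\mathbb R$, the number of connected components is bounded. The boundary of a definable subset of $\mathbb R^k$ is nowhere dense (van den Dries 1998).

**(F2)** Every definable family of sets has finite VC-dimension (Laskowski 1992).

**(F3)** If $Y^*$ is definable, with parameters, in an elementary extension of $(\mathbb R,+,\cdot,<,\Gamma)$, then the set of real points of $Y^*$ is definable from $\Gamma$ (Marker and Steinhorn 1994).

**Proof of Theorem 1.1. (a)** Statement (ii) gives (i) by taking $F=\{0,1\}^k$. Assume (i), and let a $\Gamma'$-net of size at most $s'$ and a finite $F\subset\mathbb Q^k$ be given. An invertible affine change of the inputs can be absorbed by the input weights and biases of any net. So we may assume $F\subseteq G_b^k$ for some $b$.

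Let $A\subseteq\mathbb R^k$ be the set accepted by the given net. Since $\mathrm{val}$ is linear, $f_{A,b,t}$ has a $\Gamma'$-net of size at most $s'$ for every $t$. By (i) it has a $\Gamma$-net $C_t$ of size at most $s$.

The sets $X_C$, for $\Gamma$-nets $C$ of size at most $s$, form finitely many definable families with the weights and biases as parameters. By (F1), the parameter $K$ of $C_t$ is bounded independently of $t$. By (F2) and the Sauer–Shelah lemma, $\ln\Pi(t)=O(\log t)$ uniformly for these nets. Hence $\delta<2^{-kb}$ in Theorem 3.1 when $t$ is large. By a union bound, some outcome of $Z$ gives a $\Gamma$-net of size at most $s$ which agrees with $A$ on all of $G_b^k$.

**(b)** Assume that every Boolean function computed by a $\gamma$-net with at most two gates has a $\Gamma$-net of size at most $s$. We show that $\gamma$ is definable from $\Gamma$.

The set $A=\{(u,v):v\le\gamma(u)\}$ is accepted by a $\gamma$-net with two gates. Let $F_1\subset F_2\subset\cdots$ be finite sets with union $\mathbb Q^2$. By (a) there are $\Gamma$-nets $C_i$ of size at most $s$ which agree with $A$ on $F_i$. After passing to a subsequence, they have the same size and the same activations.

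The sequences of their weights and biases define a net over a nonprincipal ultrapower of $(\mathbb R,+,\cdot,<,\Gamma)$. Let $Y\subseteq\mathbb R^2$ be the set of real points which this net accepts. Łoś's theorem gives $Y\cap\mathbb Q^2=A\cap\mathbb Q^2$, and (F3) shows that $Y$ is definable from $\Gamma$.

The boundary of $Y$ is nowhere dense by (F1). So is the boundary of $A$, since $\gamma$ has finitely many discontinuities. Let $U$ be the dense open set obtained by removing both boundaries from the plane. On $U$ the indicators of $A$ and $Y$ are locally constant and agree at rational points. Hence $A\cap U=Y\cap U$, and
$$\overline{\operatorname{int}A}=\overline{A\cap U}=\overline{Y\cap U}=\overline{\operatorname{int}Y}.$$
This set is definable from $\Gamma$. For all but finitely many $u$ its fiber over $u$ is $(-\infty,\gamma(u)]$. Therefore $\gamma$ is definable from $\Gamma$. ♠

**Proof of Corollary 1.1. (a)** If $\gamma$ is piecewise linear, then an $\{\mathcal H,\gamma\}$-net of bounded size accepts a Boolean combination of boundedly many halfspaces. Such a set has an $\mathcal H$-net of bounded size.

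If $\gamma$ is semialgebraic, then by quantifier elimination $X_C$ is a Boolean combination of boundedly many polynomial inequalities of bounded degree. Products can be formed from squares, so $\{\mathcal H,x^2\}$ simulates $\{\mathcal H,\gamma\}$.

If $\gamma$ is not piecewise linear, then it is analytic near some $a$ with $\gamma''(a)\ne0$. We extract a square as in (DasGupta and Schnitger 1996):
$$\frac{\gamma(a+\epsilon x)+\gamma(a-\epsilon x)-2\gamma(a)}{\epsilon^2\gamma''(a)}\longrightarrow x^2\qquad(\epsilon\to0),$$
uniformly on bounded sets. Given an $\{\mathcal H,x^2\}$-net, slightly increase the biases of its threshold gates and of its last gate, so that their decisions on Boolean inputs are unchanged and none of them receives the value zero. Then replace each square by two $\gamma$-gates. For small $\epsilon$ the Boolean function stays the same. Thus $\{\mathcal H,\gamma\}$ simulates $\{\mathcal H,x^2\}$.

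Finally, if $\gamma$ is not semialgebraic, then Theorem 1.1(b) shows that $\{\mathcal H,x^2\}$ does not simulate $\gamma$.

**(b)** No restriction of the sine to an open interval is definable from $\exp$, and no restriction of $\exp$ to an open interval is definable from the sine restricted to $[-\pi,\pi]$ (Bianconi 1997). Hence neither of $\sigma$ and $\arctan$ is definable from the other.

The error function is not definable from $\exp$ and the restricted analytic functions (van den Dries *et al.* 1997), and so neither is GELU. The other six standard activations are definable from these functions. Adding semialgebraic functions does not affect definability, so Theorem 1.1(b) applies in each case.

**(c)** If $|x|^\mu$ is definable from $|x|^\lambda$, then $\mu\in\mathbb Q(\lambda)$ (Miller 1994). Take continuum many algebraically independent positive exponents and apply Theorem 1.1(b). ♠

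**Remark 5.1** **(a)** *The proof of Theorem 3.1 uses nothing about $X_C$ except the parameters $K$ and $\Pi$. It therefore also covers gates with several arguments, such as products, maxima and softmax, provided the input enters through $s$ linear forms.*

**(b)** *The separations in Corollary 1.1(b) and (c) come from a limit argument and carry no rate. We do not know whether $\sigma$-nets need $(\log n)^{\Omega(1)}$ gates for the functions $GR_n$ of the arctangent or of GELU.*

**(c)** *All lower bounds in this paper are sublinear in $n$. They do not decide whether two standard activations can differ superpolynomially once inputs are counted in the size.*
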